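\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand*{\wt}{\widetilde}
\newcommand*{\ol}{\overline}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\sgn}{\operatorname{sgn}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\title{When does negative resilience\\force overshooting in\\stochastic order books?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In order books of Obizhaeva--Wang type, negative resilience can make it optimal for a seller to go short before the deadline.
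We ask which resilience processes force such overshooting for every price impact process.
We work with bounded coefficients, the usual uniform convexity condition and progressively measurable strategies.
If all coefficients are independent of the Brownian motion that drives the price impact, we obtain a necessary and sufficient condition on the stochastic resilience.
If the resilience is deterministic and the other coefficients may depend on that Brownian motion, we prove a zero--one law:
the infimum of the probability of overshooting over all price impact processes is $0$ or $1$, and an explicit series decides which.
We also determine when the value $0$ is attained.
For general adapted resilience we give a pathwise sufficient condition of optimal order, and we show that the sufficient condition of Ackermann, Kruse and Urusov fails without their independence assumption.

\smallskip
\emph{Keywords:}
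optimal trade execution;
limit order book;
stochastic market depth;
negative resilience;
overshooting;
quadratic BSDE;
zero--one law.

\smallskip
\emph{2020 MSC:}
Primary: 91G10; 93E20; 60H10.
Secondary: 60F20.
\end{abstract}

\section*{Introduction}

A trader who has to sell a large position by a deadline $T$ pushes the price down with every sale.
In the order book model of Obizhaeva and Wang \cite{OW} and its extensions, two quantities govern this effect.
The price impact $\gamma$ says how far a trade moves the price, and the resilience $\rho$ says how fast the displacement fades.
If $\rho$ is negative, the displacement grows instead, which describes a market where other participants follow the large trader.

Ackermann, Kruse and Urusov \cite{AKU} showed that negative resilience can make the optimal position pass through its target.
They consider the dynamics $d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t)$ with $\rho$, $\mu$ and $\sigma$ independent of the Brownian motion $W$, and they assume that the optimal strategy is a semimartingale.
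Their Proposition~3.4 reads as follows.
Suppose that, with positive probability, $\rho\le-\delta$ on a set of positive Lebesgue measure in every neighbourhood of $T$, where $\delta>0$ may be random.
Then, with positive probability, the optimal strategy jumps over zero or reaches zero before $T$.
They also give an example in which an earlier period of negative resilience has no such effect.

The hypothesis of that proposition involves only the resilience.
This suggests the question that we study:
\emph{exactly which resilience processes force the optimal strategy to overshoot, whatever the price impact process is?}
Here a seller \emph{overshoots} if her position is negative on a set of times of positive measure.
As in \cite{AKU}, all coefficients are bounded and $2\rho+\mu-\sigma^2$ is bounded below by a positive constant.
As in \cite{AKUlq}, strategies are progressively measurable, so that an optimal one always exists.
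We prove three results.

\medskip
First, we answer the question completely under the independence assumption of \cite{AKU} (Theorem~\ref{thm:indep}).
Some price impact process avoids overshooting almost surely if and only if, for some $\lambda>0$,
\[
\rho_t^-\le\lambda\Big(1-E\Big[\exp\int_t^T\big(\rho_s^--\lambda(\rho_s^+)^2\big)\,ds\,\Big|\,\cF_t\Big]\Big)\quad\text{a.e.}
\]
For deterministic $\rho$ this reduces to $\rho_t^-\le Cq_t$ for some constant $C$, where $q_t=\int_t^T\rho_s^2\,ds$.

Second, we answer it completely for deterministic $\rho$ when $\mu$ and $\sigma$ may depend on $W$ (Theorem~\ref{thm:main}, our main result).
Cut the time axis into the intervals $I_n$ on which $q$ halves, and put
\[
a_n=\int_{I_n}\Big(\frac{\rho_t^-}{q_t}\Big)^2dt,\qquad S(\lambda)=\sum_{n\ge0}e^{-\lambda/a_n}.
\]
There are exactly three possibilities.
If $\rho^-/q$ is essentially bounded, some model never overshoots.
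If it is not, but $S(\lambda)<\infty$ for some $\lambda$, then every model overshoots with positive probability, and this probability can be made arbitrarily small.
If $S(\lambda)=\infty$ for all $\lambda$, then every model overshoots almost surely.
The middle regime does not exist under independence.
All three regimes occur already for Lipschitz continuous resilience.

Third, we let $\rho$ depend on $W$ as well (Theorem~\ref{thm:adapted}).
Then the conclusion of \cite[Proposition~3.4]{AKU} can fail.
We construct a model in which, almost surely, $\rho=-1$ on intervals accumulating at $T$, and yet it is optimal not to trade at all before $T$.
Overshooting is still forced on almost every path along which $\int_0^t(\rho_s^-/(T-s))^2\,ds$ is not $O(|\log(T-t)|)$ as $t\uparrow T$, and this order is optimal.
We do not obtain a necessary and sufficient condition in this generality.

\medskip
The mechanism behind the series test is the following.
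Let $y_t$ be the fraction of the cost of immediate closure that optimal trading saves from time $t$ on.
For deterministic $\rho$ we show that $0\le y\le Cq$.
While $\rho^-$ is much larger than $q$, the position can stay nonnegative only if $y$ has volatility at least of order $\rho^-$.
So $y$ has to fluctuate inside a narrow corridor.
On $I_n$ this fails with probability at least of order $e^{-\lambda/a_n}$, up to a summable error.
For the converse we prescribe the fluctuations and then build a price impact process that steers $y$ to zero.
The series itself is classical: its convergence for some $\lambda$ is Vakhania's criterion for the almost sure boundedness of independent centred Gaussian variables with variances $a_n$ (see \cite{EST}).

We now turn to related work.
Order books with time-varying or stochastic liquidity are studied in \cite{AA,BF,FSU14,FSU19}.
The framework used here and its characteristic BSDE come from \cite{AKUcadlag,AKUlq}.
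The solution theory has since been extended to several assets in \cite{AKUmulti}, and Nutz and Vo\ss{} \cite{NV} give a Hilbert space treatment for deterministic coefficients and random targets.
Concerning signs, Alfonsi, Schied and Slynko \cite{ASS} study when an optimal sell programme contains purchases, and \cite{AKUdiscrete} gives discrete-time examples of premature closure.
Conditions under which the position keeps its sign appear, for other models, in Horst and Kivman \cite{HK} and in Palmari, Lillo and Eisler \cite{PLE}.
Overshooting under self-exciting order flow can be seen in the examples of Fu, Horst and Xia \cite{FHX}.
To our knowledge, \cite[Proposition~3.4]{AKU} has remained the only general condition on the resilience that forces this effect, and no converse was known.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:solution} describes the optimal strategy and provides the estimates that we need.
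The three theorems are proved in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:cases}.

\section{Problem formulation}\label{sec:problem}

Let $T>0$, let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, and let $W$ be an $(\cF_t)$-Brownian motion.
We write $E_t$ for the conditional expectation given $\cF_t$, $\mu_L$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm and $\cE$ for the stochastic exponential.
For processes, ``a.e.'' refers to $P\times\mu_L$.

A \emph{resilience process} is a bounded progressively measurable process $\rho$.
A pair $(\mu,\sigma)$ of bounded progressively measurable processes is \emph{admissible} for $\rho$ if there is a constant $\ol\eps>0$ such that
\begin{equation}\label{eq:k}
k:=2\rho+\mu-\sigma^2\ge\ol\eps .
\end{equation}
These are the boundedness and convexity assumptions of \cite{AKU}.
The bounds and $\ol\eps$ may depend on the pair.
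We often specify a pair through $k$ and $\sigma$, and we put
\[
b:=k-\rho=\rho+\mu-\sigma^2 .
\]
The price impact process is given by $d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t)$, $\gamma_0=1$.

The trader starts with $X_{0-}=1$ share and must end with $X_T=0$.
A strategy $X$ of finite variation causes the price deviation $dD_t=-\rho_tD_t\,dt+\gamma_t\,dX_t$, $D_{0-}=0$, and has expected cost $E\int_{[0,T]}(D_{t-}+\frac12\gamma_t\Delta X_t)\,dX_t$.
We use the continuous extension of this problem to progressively measurable strategies from \cite[Sections~1 and~2]{AKUlq}.
In the variables $v=-D/\gamma$ and $A=X+v$ it takes the following form, which we adopt as our definition.

Let $\cH$ be the Hilbert space of progressively measurable $v$ with $E\int_0^T\gamma_tv_t^2\,dt<\infty$.
For $v\in\cH$ define
\begin{equation}\label{eq:A}
dA_t=-v_t\,(b_t\,dt+\sigma_t\,dW_t),\qquad A_0=1.
\end{equation}
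The position is $X=A-v$ on $[0,T)$, and the task is to minimize
\begin{equation}\label{eq:J}
J(v)=\frac12E\Big[\gamma_TA_T^2+\int_0^Tk_t\gamma_tv_t^2\,dt\Big]
\end{equation}
over $\cH$.
We denote the optimal position by $X^*$.
For general deterministic $\gamma_0$, initial position $x$ and initial deviation $d$, it is simply multiplied by $x-d/\gamma_0$.

The process $\sqrt\gamma A$ solves a linear SDE with bounded coefficients and input $\sqrt\gamma\,v$.
Hence, for any deterministic initial value $A_0$,
\begin{equation}\label{eq:apriori}
E\Big[\sup_{t\le T}\gamma_tA_t^2\Big]\le C\Big(A_0^2+E\int_0^T\gamma_tv_t^2\,dt\Big).
\end{equation}

By the \emph{independent setting} we mean the setting of \cite{AKU}.
There $(\cF_t)$ is the right-continuous filtration generated by $W$ and by a complete right-continuous filtration $(\cF^\perp_t)$ that is independent of $W$, and $\rho$, $\mu$, $\sigma$ are $(\cF_t^\perp)$-progressively measurable.
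We assume this only where we say so.

\section{Solution of the trade execution problem}\label{sec:solution}

In this section we fix $\rho$ and an admissible pair. Constants may depend on them.

\subsection{Characteristic BSDE and optimal strategy}

We start with a first-order condition.

\begin{lemma}\label{lem:verif}
Let $v$ be progressively measurable with $\int_0^Tv_t^2\,dt<\infty$ a.s., and let $A$ be given by \eqref{eq:A}.
Let $M$ be a local martingale with $d[M,W]_t=\xi_t\,dt$, $0\le M\le\gamma A$, $M_T=\gamma_TA_T$ and
\begin{equation}\label{eq:foc}
k\gamma v=bM+\sigma\xi\quad\text{a.e.}
\end{equation}
Then $v$ belongs to $\cH$ and is the unique minimizer of $J$, and $M_t=E_t[\gamma_TA_T]$.
\end{lemma}

\begin{proof}
If $(v',A')$ satisfies \eqref{eq:A}, then by \eqref{eq:foc} and integration by parts
\begin{equation}\label{eq:MA}
M_tA'_t+\int_0^tk_s\gamma_sv_sv_s'\,ds
\end{equation}
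is a local martingale.
For $v'=v$ it is nonnegative and starts at $M_0\le1$, so $v\in\cH$.
For every $v'\in\cH$ it is then a martingale by \eqref{eq:apriori}.
Thus $E[\gamma_TA_TA_T'+\int_0^Tk\gamma vv'\,dt]=E[M_0]$ does not depend on $v'$, and therefore
\[
J(v')=J(v)+\frac12E\Big[\gamma_T(A_T'-A_T)^2+\int_0^Tk_t\gamma_t(v_t'-v_t)^2\,dt\Big].
\]
Finally, $M$ is a martingale because $\sup_t\gamma_tA_t$ is integrable, by \eqref{eq:apriori} and the Cauchy--Schwarz inequality.
\end{proof}

For processes $y$ and $z$ we write
\begin{equation}\label{eq:gh}
g=\rho+by+\sigma z,\qquad h=k+\sigma^2(1-y).
\end{equation}
The \emph{characteristic BSDE} is
\begin{gather}
dy_t=-F_t\,dt+z_t\,dW_t+dN_t,\qquad y_T=0,\label{eq:bsde}\\
F=\frac{g^2}h-ky-\sigma z=\frac{g^2}h-g+\rho(1-y).\label{eq:F}
\end{gather}
A solution consists of a $[0,1]$-valued c\`adl\`ag adapted $y$, a progressively measurable $z$ with $\int_0^Tz_t^2\,dt<\infty$ a.s., and a local martingale $N$ with $N_0=0$ and $[N,W]=0$.
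This is the BSDE for $(Y,Z,M^\perp)$ in \cite{AKUcadlag,AKU}, written for $y=1-2Y$ and $z=-2Z$.
The feedback $\wt\beta$ of those papers equals $1-g/h$.

\begin{propo}\label{prop:bsde}
The characteristic BSDE has a unique solution.
With $\alpha=g/h$, the unique optimal position is
\[
X^*=\alpha A,\qquad A=\cE\Big(-\int_0^\cdot(1-\alpha_s)(b_s\,ds+\sigma_s\,dW_s)\Big).
\]
In particular, $X^*$ has a.e.\ the same sign as $g$.
\end{propo}

For Brownian filtrations this description of $X^*$ is contained in \cite{AKUlq}.
We include a proof because we allow any filtration.
It follows the standard route of linear-quadratic control, in which the Riccati solution is read off from the optimal state and its adjoint (cf.\ \cite{Tang}).

We first record a consequence of the dynamics \eqref{eq:bsde}--\eqref{eq:F}.
Define the equivalent measure $\wt P$ by $d\wt P/dP=\cE(-\int\sigma\,dW)_T$.
Under $\wt P$, the process $\wt W=W+\int\sigma\,dt$ is a Brownian motion and $N$ remains a local martingale.
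Let $\hat y$, $\hat z$ and $f$ be the processes $y$, $z$ and $g^2/h$ multiplied by $\exp(-\int_0^\cdot k_s\,ds)$.
Then $f\ge0$ and
\[
d\hat y_t=-f_t\,dt+\hat z_t\,d\wt W_t+d\hat N_t,
\]
where $\hat N$ is a local $\wt P$-martingale with $[\hat N,\wt W]=0$.
For convex $\varphi\in C^2$, the second-order terms that $\hat N$ contributes to It\^o's formula are increasing.
Hence
\begin{equation}\label{eq:convex}
\varphi(\hat y_t)+\int_0^t\Big(\varphi'(\hat y_s)f_s-\frac12\varphi''(\hat y_s)\hat z_s^2\Big)ds
\end{equation}
is the sum of a local $\wt P$-martingale and an increasing process.
Take $\varphi(u)=(K-u)^2$ with a constant $K$ and localize.
For stopping times $\tau\le\tau'\le T$ we obtain
\begin{equation}\label{eq:energy}
0\le\hat y\le K\text{ on }[\tau,\tau']\quad\Longrightarrow\quad\wt E_\tau\int_\tau^{\tau'}\hat z_s^2\,ds\le K^2 .
\end{equation}
This uses the dynamics only up to time $\tau'$.

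\begin{proof}[Proof of Proposition~\ref{prop:bsde}]
\textbf{1.}
Let $A>0$ satisfy \eqref{eq:A} with $v=(1-\alpha)A$ for some process $\alpha$.
Let $y$ be $[0,1]$-valued with dynamics as in \eqref{eq:bsde} for some process $F$.
For $M=\gamma A(1-y)$, It\^o's formula gives
\[
\frac{dM}{\gamma A}=\Big[F-\rho(1-y)+\alpha(h-g)\Big]dt+\Big[\sigma\alpha(1-y)-z\Big]dW-dN,
\]
where we used $h-g=(b+\sigma^2)(1-y)-\sigma z$.
Condition \eqref{eq:foc} becomes
\[
k(1-\alpha)=b(1-y)+\sigma^2\alpha(1-y)-\sigma z,
\]
that is, $\alpha h=g$.
Hence $M$ is a local martingale satisfying \eqref{eq:foc} if and only if $\alpha=g/h$ and $F$ is given by \eqref{eq:F}.

For a solution of the BSDE, Lemma~\ref{lem:verif} now yields the formula for $X^*$.
It also yields $y_t=1-E_t[\gamma_TA_T]/(\gamma_tA_t)$ with the optimal state $A$, so the solution is unique.

\smallskip
\textbf{2.}
We turn to existence.
The functional $J$ is continuous, convex and coercive on $\cH$, so it has a minimizer $v$, with state $A$.
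Let $M_t=E_t[\gamma_TA_T]$ and $d[M,W]_t=\xi_t\,dt$.
By the Cauchy--Schwarz inequality, $M_t^2\le C\gamma_tE_t[\gamma_TA_T^2]$.
Together with \eqref{eq:apriori} this shows that $MA$ is of class (D), and so is $M\Delta$ for $\Delta=-\int u\,(b\,dt+\sigma\,dW)$ with $u\in\cH$.

Optimality gives $E[M_T\Delta_T+\int_0^Tk\gamma vu\,dt]=0$.
Let $u=\sgn(k\gamma v-bM-\sigma\xi)$ until $\int_0^\cdot|bM+\sigma\xi|\,dt$ reaches a level $j$, and let $u=0$ afterwards.
Integration by parts gives $E[M_T\Delta_T]=-E\int_0^Tu(bM+\sigma\xi)\,dt$.
Letting $j\to\infty$ we obtain \eqref{eq:foc}.
So \eqref{eq:MA} with $v'=v$ is a martingale, and
\[
M_tA_t=E_t\Big[\gamma_TA_T^2+\int_t^Tk_s\gamma_sv_s^2\,ds\Big]\ge0 .
\]
On any event in $\cF_t$ the trader may instead close the position at $t$, which means $v'=A'$ from then on.
Then $d(\gamma A'^2)=-\gamma A'^2(k\,dt+\sigma\,dW)$, so the corresponding conditional expectation is at most $\gamma_tA_t^2$.
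By optimality and right-continuity, $0\le MA\le\gamma A^2$.

\smallskip
\textbf{3.}
Let $\tau_j=T\wedge\inf\{t:A_t\le1/j\}$ and $\tau=\lim_j\tau_j$.
On $[0,\tau_j]$ the process $y=1-M/(\gamma A)$ takes values in $[0,1]$.
By It\^o's formula and Step~1, it follows the dynamics \eqref{eq:bsde}--\eqref{eq:F} there, and $v=(1-g/h)A$.
By \eqref{eq:energy} with $K=1$ and monotone convergence, $\int_0^\tau z_t^2\,dt<\infty$ a.s.
So $g/h$ is a.s.\ square integrable on $[0,\tau]$, and $A$ is a strictly positive stochastic exponential there.
Hence, almost surely, $\tau_j=T$ for large $j$, and $y$ solves the BSDE.
\end{proof}

\subsection{Two estimates and a way to build models}

The next lemma provides the corridor for $y$ and limits how much $y$ can fluctuate inside it.
Part~(i) uses the exponential transform familiar from quadratic BSDEs \cite{Kob}.

\begin{lemma}\label{lem:est}
(i) There is a constant $C$ such that $y_t\le C\,\wt E_t\int_t^T\rho_s^2\,ds$ for all $t$.

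\smallskip
(ii) Let $0\le s<t\le T$, let $K,w>0$ be constants, and suppose that $\hat y_s\le K$ a.s. Then
\[
\wt P\Big(\int_s^t\hat z_r^2\,dr<w\,\Big|\,\cF_s\Big)\ge e^{-4K^2/w}-e^{-8K^2/w}.
\]
\end{lemma}

\begin{proof}
(i) Since $h\ge\ol\eps$ and $y^2\le y$, we have $f\le C_0(\rho^2+\hat y+\hat z^2)$ for some $C_0>0$.
The function $\varphi(u)=e^{2C_0u}-1$ satisfies $\frac12\varphi''=C_0\varphi'$.
By \eqref{eq:convex}, the bounded process
\[
\varphi(\hat y_t)+C_0\int_0^t\varphi'(\hat y_s)(\rho_s^2+\hat y_s)\,ds
\]
is a $\wt P$-submartingale.
As $\hat y_T=0$ and $\varphi(u)\ge2C_0u$, it follows that $\hat y_t\le C_1\wt E_t\int_t^T(\rho_s^2+\hat y_s)\,ds$.
Now apply Gronwall's lemma to $s\mapsto\wt E_t[\hat y_s]$ on $[t,T]$.

\smallskip
(ii) Let $\theta>0$. By \eqref{eq:convex} with $\varphi(u)=e^{-\theta u}$ and the product rule,
\[
\exp\Big(-\theta\hat y_r-\frac{\theta^2}2\int_s^r\hat z_u^2\,du\Big),\qquad r\in[s,t],
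\]
is a bounded $\wt P$-submartingale.
Since $\hat y_t\ge0$, we get
\[
e^{-\theta K}\le\wt E_s\exp\Big(-\frac{\theta^2}2\int_s^t\hat z_r^2\,dr\Big)\le\wt P\Big(\int_s^t\hat z_r^2\,dr<w\,\Big|\,\cF_s\Big)+e^{-\theta^2w/2}.
\]
Take $\theta=4K/w$.
\end{proof}

The following lemma lets us construct a model and its optimal strategy together, forward in time.

\begin{lemma}\label{lem:build}
Let $\eta$ be bounded and progressively measurable, and put $\phi=(\rho-\sigma\eta)/k$.
Let $B>0$ and $R\ge0$ be continuous processes with deterministic initial values such that $R_T=0$ and
\begin{equation}\label{eq:BR}
\begin{split}
dB&=B\big[(2\rho-k-\sigma\eta)\,dt+(\eta-\sigma)\,dW\big],\\
dR&=B\big[-\rho\phi\,dt+(\sigma\phi-\eta)\,dW\big].
\end{split}
\end{equation}
Then $X^*=(R+\phi B)/(R_0+B_0)$ and $y=R/(R+B)$.
\end{lemma}

\begin{proof}
The system is linear, so we may assume that $R_0+B_0=1$.
Put $A=R+B$ and $v=(1-\phi)B$.
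Adding the two equations and using $\sigma\eta=\rho-k\phi$ gives \eqref{eq:A}.
By \eqref{eq:k}, the process $M=\gamma B$ satisfies $dM=\eta M\,dW$.
Condition \eqref{eq:foc} thus reads $k(1-\phi)=b+\sigma\eta$, which is the definition of $\phi$.
Finally, $0\le M\le\gamma A$ and $M_T=\gamma_TA_T$.
So Lemma~\ref{lem:verif} applies, and $y=1-M/(\gamma A)$.
\end{proof}

\section{Resilience that forces overshooting}\label{sec:main}

\begin{defi}
The optimal strategy \emph{overshoots in an interval} $I\subseteq[0,T)$ on the event
\[
O(I)=\big\{\mu_L(\{t\in I:X_t^*<0\})>0\big\}.
\]
We write $O=O([0,T))$.
\end{defi}

\begin{remark}\label{rem:link}
We relate this to the notions of \cite{AKU}.
Suppose that $\alpha$ has a c\`adl\`ag version, and put $\alpha_{0-}=1$.
\emph{Overjumping zero} means that $\alpha_{t-}\alpha_t<0$ for some $t<T$, and \emph{premature closure} means that $\alpha_{t-}\alpha_t=0$ for some $t<T$.
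A path that overjumps zero overshoots.
A path that overshoots shows one of the two effects at the time $\inf\{t:\alpha_t<0\}$.

In the independent setting, and in all models constructed below, $\alpha$ and $z$ are bounded and $N$ is square integrable.
If, in addition, $\alpha$ has a c\`adl\`ag semimartingale version, then by \cite[Theorem~3.4]{AKUcadlag} our $X^*$ is also the optimal strategy in the semimartingale formulation used in \cite{AKU}.
\end{remark}

\subsection{Independent coefficients}

For $\lambda>0$ put
\[
r^\lambda=\lambda(\rho^+)^2-\rho^-,\qquad y_t^\lambda=1-E_t\exp\Big(-\int_t^Tr_s^\lambda\,ds\Big),
\]
where we take the c\`adl\`ag version. These processes depend on $\rho$ only.

\begin{theo}\label{thm:indep}
Consider the independent setting and fix $\rho$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $P(O)=0$ for some admissible $(\cF_t^\perp)$-progressively measurable pair $(\mu,\sigma)$.
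\item $P(O)=0$ for some such pair with $\sigma\equiv0$.
\item There is $\lambda>0$ such that $\rho^-\le\lambda y^\lambda$ a.e.
\end{enumerate}
They imply that, for some constant $C$,
\begin{equation}\label{eq:ratio}
\rho_t^-\le C\,E_t\int_t^T\rho_s^2\,ds\quad\text{a.e.}
\end{equation}
If $\rho$ is deterministic, then \eqref{eq:ratio} conversely implies (ii) with a deterministic $\mu$.
If $\rho$ is also c\`adl\`ag and of finite variation, this $\mu$ can be chosen so that $X^*$ is c\`adl\`ag and of finite variation.
\end{theo}

We comment on this result.
\begin{enumerate}[(a)]
\item
Under the hypothesis of \cite[Proposition~3.4]{AKU}, the ratio $\rho_t^-/(T-t)$ is essentially unbounded, so \eqref{eq:ratio} fails.
By Remark~\ref{rem:link}, the theorem contains that proposition.
\item
For stochastic $\rho$, condition \eqref{eq:ratio} is strictly weaker than (iii); see Section~\ref{sec:case1}.
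\end{enumerate}

\begin{proof}
By \cite[Theorem~2.1]{AKU}, in the independent setting the characteristic BSDE has a solution with $z=0$.
By Proposition~\ref{prop:bsde} it is the only solution.

\smallskip
\textbf{1.} We show that (i) implies (iii).
As $z=0$, we have $h-g=(b+\sigma^2)(1-y)$.
So $F=r(1-y)$ with the bounded process $r=\rho-\alpha(b+\sigma^2)$, and therefore
\[
1-y_t=E_t\exp\Big(-\int_t^Tr_s\,ds\Big).
\]
By (i), $\alpha\ge0$ a.e. We bound $r$ in three cases.
Where $\rho<0$ we have $b>0$, hence $r\le\rho$.
Where $0\le\rho\le\ol\eps$ we have $b\ge0$ and $\alpha\ge\rho/(k+\sigma^2)$, hence
\[
r\le\rho-\frac{\rho\,(k+\sigma^2-\rho)}{k+\sigma^2}\le\frac{\rho^2}{\ol\eps}.
\]
Where $\rho>\ol\eps$ we have $r\le\|r\|\rho^2/\ol\eps^2$.
Thus $r\le r^\lambda$ and $y\le y^\lambda$ for all large $\lambda$.
Finally, $g=\rho+by\ge0$ gives $\rho^-\le\|b\|\,y$, and (iii) follows.

\smallskip
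\textbf{2.} We show that (iii) implies (ii).
We have $0\le y^\lambda\le1-c$ with $c=e^{-\lambda\|\rho\|^2T}$.
The drift of $y^\lambda$ is $-r^\lambda(1-y^\lambda)\le\rho^-\le\lambda y^\lambda$.
Hence $E_t[y_s^\lambda]\le e^{\lambda T}y_t^\lambda$ for $s\ge t$.
Choose $\eps\in(0,c/\lambda]$ with $\eps Te^{(\lambda+\|\rho\|)T}\le\frac12$, and put
\[
u_t=y_t^\lambda-\eps E_t\int_t^T\exp\Big(-\int_t^s(r_w^\lambda+\eps)\,dw\Big)y_s^\lambda\,ds .
\]
Then $u_T=0$, the drift of $u$ is $-(r^\lambda(1-u)-\eps u)$, and
\[
\frac{\rho^-}{2\lambda}\le\frac{y^\lambda}2\le u\le1-c\quad\text{a.e.}
\]
Define
\[
\sigma=0,\qquad k=\eps+\frac{\rho^-(1-u)}u\quad\text{with }0/0:=0 .
\]
After a change on a null set, $\eps\le k\le\eps+2\lambda$.
By independence, the conditional expectations above may be taken with respect to $\cF_t^\perp$.
So the pair is admissible and $(\cF_t^\perp)$-progressively measurable.

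Write $g(u)$ and $F(u)$ for \eqref{eq:gh} and \eqref{eq:F} evaluated at $u$ instead of $y$.
Then $g(u)=\rho^+(1-u)+\eps u$.
Where $\rho<0$, the second expression in \eqref{eq:F} gives $F(u)\ge\rho(1-u)-\eps u$.
Where $\rho\ge0$, the first gives
\[
F(u)\ge\frac{\rho^2(1-u)^2}\eps-\eps u\ge\lambda\rho^2(1-u)-\eps u .
\]
In both cases $F(u)\ge r^\lambda(1-u)-\eps u$.
As $F$ is uniformly Lipschitz on $[0,1]$, we can write $F(y)-F(u)=\ell\,(y-u)$ with a bounded process $\ell$.
Then $\exp(\int_0^\cdot\ell_s\,ds)(y-u)$ is a bounded supermartingale that vanishes at $T$, so $y\ge u$.

Where $\rho<0$ we have $b>0$, and hence $g\ge g(u)\ge0$.
Where $\rho\ge0$ we have $g=\rho(1-y)+ky\ge0$.
This proves (ii), which trivially implies (i).

\smallskip
\textbf{3.}
Since $1-e^{-x}\le x$, (iii) implies \eqref{eq:ratio} with $C=\lambda^2$.

Now let $\rho$ be deterministic and satisfy \eqref{eq:ratio}.
Put $q_t=\int_t^T\rho_s^2\,ds$ and $\ol q_t=\int_t^T(\rho_s^+)^2\,ds$.
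Then $q_t\le\ol q_t+C^2q_0\int_t^Tq_s\,ds$.
As $\ol q$ is nonincreasing, Gronwall's lemma yields $\rho^-\le Cq\le C'\ol q$ a.e.
For $\eps\in(0,1]$ let $\sigma=0$, let $k=1$ where $\rho<0$, and let $k=\eps$ elsewhere. Put
\[
H_t=\int_t^T\frac{\rho_s^2}{k_s}\exp\Big(-\int_t^s\mu_w\,dw\Big)ds\ \ge\ \frac{e^{-(1+2\|\rho\|)T}}\eps\,\ol q_t .
\]
From $\dot H=\mu H-\rho^2/k$ we see that $y=H/(1+H)$ solves the characteristic BSDE, in any filtration. Moreover,
\[
\alpha=\frac{\rho^+/\eps-\rho^-+H}{1+H}.
\]
For small $\eps$ this is a.e.\ nonnegative.
It is c\`adl\`ag and of finite variation if $\rho$ is, and then so is $X^*$.
\end{proof}

\subsection{Deterministic resilience: a zero--one law}

We now allow any filtration and any admissible pair.
Let $\rho$ be deterministic and not a.e.\ zero.\footnote{If $\rho=0$ a.e., then $y=0$ and $X^*=0$ in every model.}
Put
\[
q_t=\int_t^T\rho_s^2\,ds,\qquad T^*=\min\{t:q_t=0\},\qquad t_n=\min\{t:q_t=2^{-n}q_0\}.
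\]
The intervals $I_n=[t_n,t_{n+1})$, $n\ge0$, partition $[0,T^*)$.
With the convention $e^{-\lambda/0}=0$, define
\[
a_n=\int_{I_n}\Big(\frac{\rho_t^-}{q_t}\Big)^2dt,\qquad S(\lambda)=\sum_{n\ge0}e^{-\lambda/a_n},\quad\lambda>0.
\]

\begin{theo}\label{thm:main}
Let $\rho$ be deterministic, bounded and not a.e.\ zero.
\begin{enumerate}[(i)]
\item
$P(O)=0$ for some admissible pair if and only if $\rho^-/q$ is essentially bounded on $[0,T^*)$.
\item
If $S(\lambda)=\infty$ for all $\lambda>0$, then for every admissible pair the optimal strategy a.s.\ overshoots in infinitely many $I_n$.
\item
If $S(\lambda)<\infty$ for some $\lambda>0$, then for every $\delta>0$ there is an admissible pair with $P(O)<\delta$.
If, in addition, $\rho$ is c\`adl\`ag and of finite variation and $\sum_n\rho_{t_n}^+<\infty$, the pair can be chosen so that $X^*$ is a c\`adl\`ag semimartingale.
\end{enumerate}
In particular, the infimum of $P(O)$ over all admissible pairs is either $0$ or $1$.
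\end{theo}

Before the proof we make some comments.
\begin{enumerate}[(a)]
\item
Part~(ii) applies whenever $a_n\not\to0$, and part~(iii) applies whenever $\sum_na_n<\infty$.
If $(a_n)$ is nonincreasing, then (iii) applies exactly when $a_n\log n$ is bounded, because $S(\lambda)\ge ne^{-\lambda/a_n}$.
\item
If $\rho\le0$ on some interval $(t,T^*)$, then $a_n=2^n/q_0$ for large $n$.
So overshooting is almost sure in every model, however fast $\rho$ tends to zero.
\item
Suppose that $\rho^-/q$ is essentially unbounded.
In the independent setting, $z=0$ and Lemma~\ref{lem:est}(i) give $g\le\rho+Cq$, hence $P(O)=1$.
The small probabilities in (iii) are then entirely due to the dependence of the coefficients on $W$.
\end{enumerate}

\begin{proof}[Proof of (i) and (ii)]
If $\rho^-/q$ is essentially bounded, Step~3 of the previous proof provides a pair with $P(O)=0$.

Now fix any admissible pair.
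By Lemma~\ref{lem:est}(i), and since $X^*\ge0$ means $\rho+by+\sigma z\ge0$, there is $C\ge1$ such that
\begin{equation}\label{eq:need}
\hat y\le Cq,\qquad\rho^-\le C\,(q+|\hat z|)\quad\text{a.e.\ on }\{X^*\ge0\}.
\end{equation}
Put
\[
a_n'=\int_{I_n}\Big(\Big(\frac{\rho_t^-}{q_t}-C\Big)^+\Big)^2dt .
\]
On $I_n$ we have $q\ge q_{t_n}/2$.
So, outside the event $O(I_n)$, \eqref{eq:need} gives a.s.
\[
\int_{I_n}\hat z_t^2\,dt\ge w_n:=\frac{q_{t_n}^2\,(a_n'\wedge1)}{4C^2}.
\]
If $a_n'>0$, we apply Lemma~\ref{lem:est}(ii) with $K=Cq_{t_n}$ and $w=w_n$.
With $\lambda=16C^4$ we have $4K^2/w=\lambda/(a_n'\wedge1)\ge16$, and thus
\begin{equation}\label{eq:lower}
\wt P\big(O(I_n)\,\big|\,\cF_{t_n}\big)\ge\frac12e^{-\lambda/(a_n'\wedge1)}\ge\frac12e^{-\lambda}\,e^{-\lambda/a_n'}.
\end{equation}
For $a_n'=0$ this bound is trivial.
If $\rho^-/q$ is essentially unbounded, some $a_n'$ is positive.
Since $\wt P$ is equivalent to $P$, we get $P(O)>0$, which completes the proof of (i).

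Next, $a_n\le4\max\{a_n',C^2\mu_L(I_n)\}$.
Using $e^{-1/x}\le x$, we obtain
\[
e^{-4\lambda/a_n}\le e^{-\lambda/a_n'}+\frac{C^2\mu_L(I_n)}\lambda .
\]
The last term is summable.
So $S(4\lambda)=\infty$ implies that the conditional probabilities in \eqref{eq:lower} have infinite sum.
As $O(I_n)\in\cF_{t_{n+1}}$, L\'evy's conditional Borel--Cantelli lemma shows that a.s.\ infinitely many of the events $O(I_n)$ occur.
\end{proof}

\begin{proof}[Proof of (iii)]
We use Lemma~\ref{lem:build}.
While $\rho<0$, we give $R$ enough volatility to keep the position positive.
While $\rho\ge0$, we choose $k$ so as to cancel the noise that $R$ has collected.
If the noise ever becomes too large, we switch it off and accept overshooting.

\smallskip
\textbf{1. Blocks.}
Since $S(\lambda)<\infty$, we have $a_n\to0$.
Moreover, $\int_{I_n}\rho^2\,dt=q_{t_n}/2$ and $\int_{I_n}(\rho^-)^2\,dt\le a_nq_{t_n}^2$.
So there is $n_0$ such that $\int_{I_n}(\rho^+)^2\,dt\ge q_{t_n}/4$ for $n\ge n_0$.
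We merge the first intervals by putting $s_0=0$ and $s_n=t_{n_0+n}$ for $n\ge1$. Let
\[
Q_n=q_{s_n},\qquad p_n=\int_{s_n}^{s_{n+1}}(\rho_t^+)^2\,dt,\qquad\wt a_n=\frac1{Q_n^2}\int_{s_n}^{s_{n+1}}(\rho_t^-)^2\,dt .
\]
Then there is $c\in(0,1)$ such that, for all $n\ge0$,
\begin{equation}\label{eq:blocks}
cQ_n\le Q_{n+1}\le\frac{Q_n}2,\qquad cQ_n\le p_n\le Q_n .
\end{equation}
Also $\sum_ne^{-\lambda/\wt a_n}<\infty$, because $\wt a_n\le a_{n_0+n}$ for $n\ge1$.

\smallskip
\textbf{2. Coefficients.}
Given a stopping time $\tau$ and a bounded progressively measurable $m\ge1$, we choose
\[
(\sigma,\eta,k)=
\begin{cases}
(1,\rho,1)&\text{if }\rho_t<0\text{ and }t<\tau,\\
(0,0,1)&\text{if }\rho_t<0\text{ and }t\ge\tau,\\
(0,0,B/m)&\text{if }\rho_t\ge0.
\end{cases}
\]
Here $B$ solves the first equation in \eqref{eq:BR} with $B_0=1$.
That equation is linear in $1/B$ and has a unique positive solution.
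In the three cases, $\phi B$ equals $0$, $\rho B$ and $m\rho$, respectively.
Hence
\begin{align}
dR_t&=-m_t(\rho_t^+)^2\,dt+\one_{\{t<\tau\}}\rho_t^-B_t\,dW_t-\one_{\{t\ge\tau\}}(\rho_t^-)^2B_t\,dt,\label{eq:R}\\
R_t+\phi_tB_t&=R_t+m_t\rho_t^+-\one_{\{t\ge\tau\}}\rho_t^-B_t .\label{eq:X}
\end{align}

Let $G_t=\int_0^t(\rho_s-1)\one_{\{\rho_s<0\}}\,dW_s$, and fix $\ell>0$ with $P(\sup_t|G_t|\ge\ell)<\delta/2$.
Suppose that $|G|\le\ell$ up to time $\tau$.
The process $\log B_t-G_{t\wedge\tau}$ is absolutely continuous.
In the three cases its derivative is
\[
\rho-1-\tfrac12(\rho-1)^2,\qquad2\rho-1,\qquad2\rho-B/m .
\]
All three are at most $2\|\rho\|$, so $B\le e^{\ell+2\|\rho\|T}$.
Since $m\ge1$, they are then bounded from below as well.
Thus
\begin{equation}\label{eq:B}
1/\Lambda\le B\le\Lambda
\end{equation}
with a constant $\Lambda\ge1$ that depends only on $\ell$, $\|\rho\|$ and $T$.
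By dominated convergence we can choose $L>0$ with
\begin{equation}\label{eq:L}
\sum_{n\ge0}2\exp\Big(-\frac{L^2}{2\Lambda^2\wt a_n}\Big)<\frac\delta2 .
\end{equation}
Put $K=4(L+\Lambda)/c$, so that $K\ge4$.

\smallskip
\textbf{3. Steering.}
We define $m$, $\tau$, $B$ and $R$ block by block, starting from $R_0=KQ_0$.
On $[s_n,s_{n+1})$ let
\[
m=\frac{R_{s_n}-KQ_{n+1}}{p_n}.
\]
Let $\tau$ be the first time $t<T^*$ at which $|G_t|\ge\ell$, or at which
\[
t\in[s_n,s_{n+1}]\quad\text{and}\quad\Big|\int_{s_n}^t\rho_s^-B_s\,dW_s\Big|\ge LQ_n\quad\text{for some }n.
\]
If there is no such time, let $\tau=\infty$.
We show by induction that the construction is well defined and that
\begin{equation}\label{eq:ind}
|R_{s_n}-KQ_n|\le KQ_n/4 .
\end{equation}
This is clear for $n=0$.
If it holds for $n$, then \eqref{eq:blocks} gives
\[
1\le\frac K4\le m\le\frac{5K}{4c}\quad\text{on }[s_n,s_{n+1}).
\]
So \eqref{eq:B} holds up to time $s_{n+1}$.
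For $t\in[s_n,s_{n+1}]$, let $\Delta_t$ be the integral over $[s_n,t]$ of the last two terms in \eqref{eq:R}.
The definition of $\tau$ gives
\[
|\Delta_t|\le(L+\Lambda)Q_n\le KQ_{n+1}/4 .
\]
By the choice of $m$, the process $R-\Delta$ decreases on this block from $R_{s_n}$ to $KQ_{n+1}$.
This proves \eqref{eq:ind} for $n+1$, and it shows that
\[
\tfrac34KQ_{n+1}\le R_t\le2KQ_n,\qquad t\in[s_n,s_{n+1}].
\]
Therefore $R>0$ on $[0,T^*)$ and $R_t\to0$ as $t\uparrow T^*$.
On $[T^*,T]$ we have $\rho=0$ a.e. We put $m=1$ there, and $R$ stays at $0$.

\smallskip
\textbf{4. Conclusion.}
By the bounds on $B$ and $m$, the process $k$ is bounded and bounded away from zero.
So the pair is admissible.
By Lemma~\ref{lem:build}, $X^*$ is a positive constant times \eqref{eq:X}.
Hence $O\subseteq\{\tau<\infty\}$.

A continuous local martingale that starts at $0$ and has quadratic variation at most $V$ reaches $\pm x$ with probability at most $2e^{-x^2/(2V)}$.
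On the $n$th block, the martingale $\int_{s_n}^\cdot\one_{\{s<\tau\}}\rho_s^-B_s\,dW_s$ has quadratic variation at most $\Lambda^2\wt a_nQ_n^2$.
By \eqref{eq:L} and the choice of $\ell$, we conclude that $P(\tau<\infty)<\delta$.

Under the additional assumptions on $\rho$, the process $m\rho^+$ is c\`adl\`ag and of finite variation, because $m$ is bounded and constant on each block.
The same holds for $\one_{\{t\ge\tau\}}\rho_t^-$.
As $R$ and $B$ are continuous semimartingales, \eqref{eq:X} is a c\`adl\`ag semimartingale.
\end{proof}

\subsection{Adapted resilience}

If $\rho$ may depend on $W$, a period of negative resilience can end just before $y$ would leave its corridor.
This changes the threshold. Put
\[
\Theta=\limsup_{t\uparrow T}\frac1{|\log(T-t)|}\int_0^t\Big(\frac{\rho_s^-}{T-s}\Big)^2ds .
\]

\begin{theo}\label{thm:adapted}
(i) For every resilience process and every admissible pair, a.s.\ on $\{\Theta=\infty\}$ the optimal strategy overshoots in every interval $(t,T)$.

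\smallskip
(ii) For every $\theta\in(0,\infty)$ there are a resilience process and an admissible pair with $\sigma\equiv1$ such that, almost surely, $\Theta=\theta$, $\rho=-1$ on a sequence of nondegenerate intervals accumulating at $T$, and $X^*=1$ on $[0,T)$.
\end{theo}

In the model of part~(ii) we have $\wt\beta\equiv0$.
It satisfies all hypotheses of \cite[Proposition~3.4]{AKU} except the standing independence assumption, and it shows neither overjumping zero nor premature closure.

\begin{proof}
Put $d_n=2^{-n}T$ and $s_n=T-d_n$.

\smallskip
(i) By Lemma~\ref{lem:est}(i), \eqref{eq:need} holds with $T-t$ in place of $q_t$.
Let $V_n=d_n^{-2}\int_{s_n}^{s_{n+1}}\hat z_t^2\,dt$.
From \eqref{eq:energy} with $K=Cd_n$ we get $\wt E_{s_n}[V_n]\le C^2$ and
\[
\wt E[V_n^2]=\frac2{d_n^4}\,\wt E\int_{s_n}^{s_{n+1}}\hat z_t^2\;\wt E_t\Big[\int_t^{s_{n+1}}\hat z_s^2\,ds\Big]dt\le2C^4 .
\]
The strong law for martingale differences with bounded variances yields
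\[
\limsup_{n\to\infty}\frac1n\sum_{j\le n}V_j\le C^2\quad\text{a.s.}
\]
On a path that does not overshoot in some interval $(t,T)$, \eqref{eq:need} gives, for all large $n$,
\[
\int_{s_n}^{s_{n+1}}\Big(\frac{\rho_s^-}{T-s}\Big)^2ds\le C^2d_n+8C^2V_n .
\]
Hence $\Theta\le8C^4/\log2$ on almost every such path.

\smallskip
(ii) Let $\zeta=\sqrt{\theta\log2}$ and $K=6+12\zeta$, and define
\[
\tau_n=\inf\{t\ge s_n:|W_t-W_{s_n}|\ge\zeta d_n\}\wedge(s_n+d_n/4).
\]
We construct $\rho$ together with a continuous process $U$ such that $U_{s_n}=Kd_n$ for all $n$.
On $[s_n,\tau_n)$ let
\[
\rho=-1,\qquad\eta=-2,\qquad dU=\tfrac{11}2\,dt+3\,dW .
\]
Then $|U-Kd_n|\le(\frac{11}8+3\zeta)d_n\le Kd_n/4$ on $[s_n,\tau_n]$.
On $[\tau_n,s_{n+1})$ let
\[
\rho=\frac{U_{\tau_n}-Kd_n/2}{s_{n+1}-\tau_n}\in[K/2,3K],\qquad\eta=1,\qquad dU=-\rho\,dt .
\]
This gives $U_{s_{n+1}}=Kd_{n+1}$.
Moreover, $U>0$ on $[0,T)$ and $U_t\to0$ as $t\uparrow T$.

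Put $\sigma=1$ and $k=\rho-\eta$.
Then $1\le k\le3K$, so the pair is admissible, and $\phi=1$.
The process $B=e^{-U}$ satisfies $dB=B[\rho\,dt+(\eta-1)\,dW]$.
Hence $B$ and $R=1-B$ solve \eqref{eq:BR}, with $R\ge0$ and $R_T=0$.
Lemma~\ref{lem:build} gives $X^*=R+B=1$ on $[0,T)$.

It remains to compute $\Theta$.
By Brownian scaling, the sequence $((\tau_n-s_n)/d_n^2)_n$ has the law of $(\chi_n\wedge\frac1{4d_n})_n$, where the $\chi_n$ are independent exit times of Brownian motion from $(-\zeta,\zeta)$.
These are positive and have mean $\zeta^2$.
In particular $d_n\chi_n\to0$ a.s., so the truncation is eventually inactive, and $(T-s)/d_n\to1$ uniformly in $s\in[s_n,\tau_n]$.
The strong law of large numbers gives $\Theta=\zeta^2/\log2=\theta$.
\end{proof}

\section{Case studies on the thresholds}\label{sec:cases}

\subsection{A case study with an uncertain last regime}\label{sec:case1}

Consider the independent setting with $T=2$.
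Let $\Gamma$ be an event of probability $\pi\in(0,1)$ that is revealed at time $1$, and let $(\cF_t^\perp)$ carry no other information.
For $a>0$ let $\rho=-a$ on $[0,1)$ and $\rho=\one_\Gamma$ on $[1,2]$.
So the book is first self-exciting, and then it recovers with probability $\pi$.
On $[1,2]$ we have $y^\lambda\ge0=\rho^-$, while
\[
y_t^\lambda=1-e^{a(1-t)}\big(1-\pi+\pi e^{-\lambda}\big),\qquad t<1 .
\]
By Theorem~\ref{thm:indep}, every independent model overshoots with positive probability if and only if
\[
a\ge-\log(1-\pi).
\]
Thus negative resilience far from $T$ can force overshooting.
Condition \eqref{eq:ratio} holds for all $a$ and $\pi$, so it does not detect this threshold.

\subsection{A case study with Lipschitz continuous resilience}

Let $T=1$ and $p\ge1$.
Put $\psi_t=\sin\log(1-t)$ and
\[
\rho_t=(1-t)\,\psi_t^+-(1-t)^p\,\psi_t^-\quad\text{for }t<1,\qquad\rho_1=0 .
\]
This function is Lipschitz continuous.
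As it vanishes at $T$, \cite[Proposition~3.4]{AKU} does not apply for any $p$.

Writing $\asymp$ for equality up to positive constant factors, we have
\[
q_t\asymp(1-t)^3,\qquad1-t_n\asymp2^{-n/3},\qquad\frac{\rho_t^-}{q_t}\asymp(1-t)^{p-3}\,\psi_t^- .
\]
The last ratio is bounded exactly when $p\ge3$.
For $p>5/2$ it is square integrable, so $\sum_na_n<\infty$.
For $p\le5/2$ the sums $\sum_{j<n}a_j$ grow at least linearly, so $a_n\not\to0$.
Theorem~\ref{thm:main} and comment~(c) after it give the following picture.

\begin{center}
\begin{tabular}{l|l|l}
& independent pairs & all admissible pairs\\\hline
$p\ge3$ & $P(O)=0$ for some pair & $P(O)=0$ for some pair\\
$5/2<p<3$ & $P(O)=1$ always & $P(O)>0$ always, $\inf P(O)=0$\\
$1\le p\le5/2$ & $P(O)=1$ always & $P(O)=1$ always
\end{tabular}
\end{center}

Since $\rho$ has finite variation and $\sum_n\rho_{t_n}^+<\infty$, the models constructed for the first two rows have c\`adl\`ag semimartingale optimal strategies.

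\subsection{A case study with short bursts of negative resilience}

Let $T=1$ and $p\ge0$.
For each $n\ge3$ let $\rho=-1$ on the interval that starts at $1-2^{-n}$ and has length $4^{-n}(\log n)^{-p}$.
Let $\rho=1$ elsewhere.
Then $q_t=1-t$ and $a_n\asymp(\log n)^{-p}$ for $n\ge3$.

For $p<1$ the series $S(\lambda)$ diverges for all $\lambda$, so every model overshoots almost surely.
For $p\ge1$ it converges for large $\lambda$, so the probability of overshooting can be made arbitrarily small, though never zero.
Thus, with one burst per dyadic scale and a schedule fixed in advance, the critical length of a burst at distance $d$ from the deadline is of order
\[
\frac{d^2}{\log\log(1/d)} .
\]
By contrast, the bursts in the proof of Theorem~\ref{thm:adapted}(ii) end at stopping times.
Their mean length is asymptotically an arbitrarily large multiple of $d^2$, and they cause no overshooting at all.

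\begin{thebibliography}{99}

\bibitem{AKUcadlag}
J.~Ackermann, T.~Kruse, and M.~Urusov.
C\`adl\`ag semimartingale strategies for optimal trade execution in stochastic order book models.
\emph{Finance Stoch.}, 25, 2021. Numbering as in arXiv:2006.05863v2.

\bibitem{AKUdiscrete}
J.~Ackermann, T.~Kruse, and M.~Urusov.
Optimal trade execution in an order book model with stochastic liquidity parameters.
\emph{SIAM J. Financial Math.}, 12, 2021.

\bibitem{AKU}
J.~Ackermann, T.~Kruse, and M.~Urusov.
Self-exciting price impact via negative resilience in stochastic order books.
arXiv:2112.03789, 2021.

\bibitem{AKUlq}
J.~Ackermann, T.~Kruse, and M.~Urusov.
Reducing Obizhaeva--Wang type trade execution problems to LQ stochastic control problems.
\emph{Finance Stoch.}, 28, 2024. Numbering as in arXiv:2206.03772.

\bibitem{AKUmulti}
J.~Ackermann, T.~Kruse, and M.~Urusov.
Multi-asset optimal trade execution with stochastic cross-effects: An Obizhaeva--Wang-type framework.
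arXiv:2503.05594, 2025.

\bibitem{AA}
A.~Alfonsi and J.~I. Acevedo.
Optimal execution and price manipulations in time-varying limit order books.
\emph{Appl. Math. Finance}, 21, 2014.

\bibitem{ASS}
A.~Alfonsi, A.~Schied, and A.~Slynko.
Order book resilience, price manipulation, and the positive portfolio problem.
\emph{SIAM J. Financial Math.}, 3, 2012.

\bibitem{BF}
P.~Bank and A.~Fruth.
Optimal order scheduling for deterministic liquidity patterns.
\emph{SIAM J. Financial Math.}, 5, 2014.

\bibitem{EST}
Z.~Ergemlidze, A.~Shangua, and V.~Tarieladze.
Sample behavior and laws of large numbers for Gaussian random elements.
\emph{Georgian Math. J.}, 10, 2003.

\bibitem{FSU14}
A.~Fruth, T.~Sch\"oneborn, and M.~Urusov.
Optimal trade execution and price manipulation in order books with time-varying liquidity.
\emph{Math. Finance}, 24, 2014.

\bibitem{FSU19}
A.~Fruth, T.~Sch\"oneborn, and M.~Urusov.
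Optimal trade execution in order books with stochastic liquidity.
\emph{Math. Finance}, 29, 2019.

\bibitem{FHX}
G.~Fu, U.~Horst, and X.~Xia.
Portfolio liquidation games with self-exciting order flow.
\emph{Math. Finance}, 32, 2022.

\bibitem{HK}
U.~Horst and E.~Kivman.
Optimal trade execution under small market impact and portfolio liquidation with semimartingale strategies.
\emph{Finance Stoch.}, 28, 2024.

\bibitem{Kob}
M.~Kobylanski.
Backward stochastic differential equations and partial differential equations with quadratic growth.
\emph{Ann. Probab.}, 28, 2000.

\bibitem{NV}
M.~Nutz and M.~Vo\ss.
The convergence rate of stochastic tracking with application to optimal execution.
arXiv:2608.29468, 2026.

\bibitem{OW}
A.~A. Obizhaeva and J.~Wang.
Optimal trading strategy and supply/demand dynamics.
\emph{J. Financial Markets}, 16, 2013.

\bibitem{PLE}
G.~Palmari, F.~Lillo, and Z.~Eisler.
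Optimal execution with deterministically time varying liquidity: well posedness and price manipulation.
arXiv:2410.04867, 2024.

\bibitem{Tang}
S.~Tang.
General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations.
\emph{SIAM J. Control Optim.}, 42, 2003.

\end{thebibliography}

\end{document}
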